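# Non-Rectangular Robust MDPs with Large State Spaces: Sharp Bounds Logarithmic in the Rectangular Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for gradient methods on robust Markov decision processes (robust MDPs) rest on rectangularity, which forbids states from sharing an uncertain parameter. We study ambiguity sets that are convex hulls of $d$ s-rectangular sets. Let $H$ be the effective horizon and let $B$ bound the spans of the value functions. We give a policy that runs gradient ascent on nature's mixture weights while it is deployed. Its worst-case cost is within $20(B^2H^2\ln d)^{1/3}$ of the optimum over all history-dependent policies. The bound involves neither the number of states nor a mismatch coefficient, and the policy only needs a planner for s-rectangular problems. A horizon of order $B^2\ln d$ therefore suffices for small relative error, whereas approaches through regret minimization need a horizon polynomial in $d$. For large $d$, we prove that our bound equals the largest possible duality gap up to a constant factor. If the environment can be restarted, no span assumption is needed, and $\Theta(H^3\epsilon^{-2}\ln d)$ episodes are necessary and sufficient to come within $\epsilon$ of the dual value.

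## 1. Introduction

A robust MDP asks for a policy with low cost under every transition kernel in an ambiguity set (Iyengar, 2005; Nilim and El Ghaoui, 2005). The general problem is NP-hard, so it is customary to assume s-rectangularity, under which nature chooses the transitions of each state separately (Wiesemann et al., 2013).

Chen and Huang (2024) solve s-rectangular problems through their dual. An outer loop performs gradient ascent on the kernel, and an inner loop computes a regularized best response. For large state spaces they take the kernel to be linear in a parameter of dimension $d_p$.

These two assumptions are in tension. An s-rectangular family of dimension $d_p$ has at most $d_p$ uncertain states (Proposition 1). The case that motivates a parameterization, in which the same unknown quantities affect many states, is non-rectangular. There strong duality fails, and existing gradient methods carry an error term that measures non-rectangularity (Li et al., 2023; Satheesh et al., 2026). One can instead learn the true environment (Wang and Si, 2026), but the time this takes is polynomial in the number of states or parameters. This raises two questions.

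> ***Q1:*** *Can a non-rectangular robust MDP with a large state space be solved efficiently, over a horizon far too short to learn the environment?*

> ***Q2:*** *How large can the duality gap be without rectangularity?*

**Table 1:** Guarantees for robust control. Errors are divided by the horizon $H$, which bounds the total cost. The entry for Chae et al. is the leading term of their regret over $H$ steps.

| Works | Ambiguity set | Policy | Relative error |
|---|---|---|---|
| Chen and Huang (2024) | s-rectangular | stationary | arbitrarily small |
| Li et al. (2023); Satheesh et al. (2026) | convex | stationary | non-rectangularity term |
| Wang and Si (2026) | tabular, weakly communicating | history-dependent | $0$ for average cost |
| Chae et al. (2024) | linear, dimension $d$ | history-dependent | $\widetilde{\mathcal O}(d\sqrt{B/H})$ |
| Theorem 1 | hull of $d$ s-rectangular sets | history-dependent | $\mathcal O((B^2\ln d/H)^{1/3})$ |
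| Theorem 2 (duality gap) | hull of $d$ s-rectangular sets | any | $\Omega((B^2\ln d/H)^{1/3})$ |

### 1.1. Our Contributions

**Reduction to Rectangular Problems:** We measure non-rectangularity by the *rectangular rank*, the number of s-rectangular sets needed to generate the ambiguity set as a convex hull. Algorithm 1 keeps the dual gradient ascent of Chen and Huang (2024), but evaluates nature's gradient at states visited in the true environment. This removes the need for gradient dominance, and the error depends on the rank only through its logarithm (Theorem 1). The algorithm does no exploration and fits no model.

**Sharp Duality Gap:** The worst-case duality gap is $\Theta((B^2H^2\ln d)^{1/3})$ when $B^2\ln d\lesssim H\le\sqrt d$ and $B$ exceeds a constant (Theorem 2). In particular, $H\asymp B^2\ln d$ is the threshold for approximate strong duality. The threshold is the same for mixtures of $d$ fixed kernels.

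**Optimal Sample Complexity:** With restarts, $\mathcal O(H^3\epsilon^{-2}\ln d)$ episodes yield a stationary policy whose expected true cost exceeds the dual value by at most $\epsilon$ (Theorem 3). For large $d$, no algorithm improves on this by more than a constant factor (Theorem 4).

### 1.2. Related Works

**Non-rectangular Robust MDPs:** Grand-Clément et al. (2024) show that dynamic programming essentially requires rectangularity. Kitamura et al. (2026) give counterexamples to subgradient dominance. Mannor et al. (2012) study budgets on the number of deviating states. Li and Zhou (2026) prove strong duality when nature chooses a prior over kernels, which leads to planning over beliefs. In our dual, nature chooses a single kernel. The closest work is that of Wang and Si (2026), who show that policies with sublinear regret are robustly optimal for average cost and study their transient performance. For linear families, Chae et al. (2024) obtain regret $\widetilde{\mathcal O}(d\sqrt{BT})$ over $T$ steps.

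**Games with Incomplete Information:** Securing a value without learning a hidden type goes back to Blackwell (1956) and Aumann and Maschler (1995). For repeated matrix games, Neyman (2013) obtains an error of order $\sqrt{T\ln d}$. Our upper bound follows this tradition. Here the hidden quantity drives the transitions, so both the gradient and the visited states depend on the current plan.

**Online Learning and Adaptive Control:** Borkar and Varaiya (1979) showed that adaptive control may settle on a wrong model that agrees with the truth in closed loop. Ross and Bagnell (2012) and Vemula et al. (2023) update models by no-regret learning on real data, with guarantees that require an exploration distribution. We use exponential weights with a second-order analysis (Cesa-Bianchi et al., 2007) and batching (Arora et al., 2012). Random walks are a known source of $T^{2/3}$ lower bounds (Cesa-Bianchi et al., 2013). Our lower bound has to produce such a walk from one fixed kernel, with all costs observed.

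## 2. Problem Settings

### 2.1. Robust MDP

The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large. Costs $c(s,a,s')$ lie in $[0,1]$, the initial distribution is $\rho$, and $H:=1/(1-\gamma)$ for a discount factor $\gamma\in(0,1)$. Let $\Pi$ be the set of all randomized history-dependent policies. For a kernel $p$, let
$$J_\rho(\pi,p):=\mathbb E_{\pi,p}\sum_{t\ge0}\gamma^tc(s_t,a_t,s_{t+1}).$$
For a compact ambiguity set $\mathcal P$, the robust value and the dual value are
$$\Phi^*:=\inf_{\pi\in\Pi}\max_{p\in\mathcal P}J_\rho(\pi,p),\qquad F^*:=\max_{p\in\mathcal P}\min_{\pi\in\Pi}J_\rho(\pi,p).$$
The *duality gap* $\Phi^*-F^*$ is nonnegative.

**Definition 1.** A policy $\pi$ is *$\epsilon$-optimal* if $\max_{p\in\mathcal P}J_\rho(\pi,p)\le\Phi^*+\epsilon$.

A *local rule* is an element $q\in(\Delta^{\mathcal S})^{\mathcal A}$. For stationary $\pi$, we write $\mathbb E_{s,\pi,q}$ for expectation over $a\sim\pi(\cdot|s)$ and $s'\sim q(\cdot|a)$. A set of kernels is *s-rectangular* if it is a product over states of sets of local rules. We write $\mathrm{sp}(V):=\max V-\min V$, and $\|\cdot\|$ is the Euclidean norm.

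**Proposition 1.** *If $\prod_s\mathcal P_s$ lies in a linear space of dimension $d_p$, then at most $d_p$ of the sets $\mathcal P_s$ have more than one element.*

### 2.2. Rectangular Rank

**Assumption 1.** $\mathcal P=\mathrm{conv}(\mathcal P^1\cup\dots\cup\mathcal P^d)$, where $d\ge2$ and each *piece* $\mathcal P^i=\prod_s\mathcal P^i_s$ is s-rectangular, compact and convex.

The least possible number of pieces is the rectangular rank, so rank one means s-rectangular. Since the pieces are convex, $\mathcal P$ is the union over weights $\xi\in\Delta^d$ of the s-rectangular *slices*
$$\mathcal P(\xi)=\prod_s\mathcal P_s(\xi),\qquad \mathcal P_s(\xi):=\sum_i\xi(i)\mathcal P^i_s.$$
The assumption covers the following models.

- *Linear mixtures.* Each piece is one kernel $p^i$, and $p_\xi=\sum_i\xi(i)p^i$.
- *Shared parameters with local perturbations.* The pieces are $(1-r)p^i+r\mathcal Q$, where $r\in[0,1]$ and $\mathcal Q$ is s-rectangular, compact and convex.
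- *Budgets.* $\mathcal P$ is the convex hull of the kernels in which at most $k$ states deviate from a nominal rule, each within a convex set containing that rule. Here $\ln d\le k\ln|\mathcal S|$.

The robust value function $V_\xi$ of a slice is the unique solution of
$$V_\xi(s)=\min_{\pi}\max_{q\in\mathcal P_s(\xi)}\mathbb E_{s,\pi,q}[c+\gamma V_\xi(s')]$$
(Wiesemann et al., 2013). By the minimax theorem at each state, $V_\xi$ is also the optimal value function of some kernel in $\mathcal P(\xi)$. It dominates the optimal value function of every other kernel in the slice. Hence
$$F^*=\max_\xi\mathbb E_\rho V_\xi. \tag{1}$$

We treat the solver for slices as a black box.

**Definition 2.** Let $1\le B\le H$. A *$(v,B)$-planner* maps each $\xi\in\Delta^d$ to a stationary policy $\pi$, a number $g\ge0$ and a function $h:\mathcal S\to[0,B]$ such that $Hg+\mathbb E_\rho h\le v$ and
$$\mathbb E_{s,\pi,q}[c+\gamma h(s')]\le g+h(s)\qquad\text{for all }s\text{ and }q\in\mathcal P_s(\xi). \tag{2}$$

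Suppose $\mathrm{sp}(V_\xi)\le B$ for all $\xi$. Then exact planning, with $h=V_\xi-\min V_\xi$ and $g=\min V_\xi/H$, is an $(F^*,B)$-planner. The choice $B=H$ is always valid. A Bellman residual $\zeta$, such as one caused by function approximation, adds $\zeta$ to $g$ and $H\zeta$ to $v$.

The next result shows that the deployed policy must use memory.

**Proposition 2.** *There is a linear mixture with $d=2$ and $\mathrm{sp}(V_\xi)\le2$ for all $\xi$ in which every stationary or Markov policy has worst-case cost at least $F^*+\gamma^2H/12$.*

## 3. Online Robust Gradient Ascent

### 3.1. Online Robust Gradient Ascent Algorithm

Fix $\lambda\in(0,1]$. Given a planner output $(\pi,g,h)$, define
$$\varphi(x):=(1+\lambda)x-\frac{\lambda x^2}{2B},\qquad X(s,a,s'):=c(s,a,s')+\gamma\varphi(h(s'))-\varphi(h(s)). \tag{3}$$
At a state $s$, the stochastic gradient $G\in\mathbb R^d$ uses one simulated transition from the worst rule of each piece:
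$$q^i\in\arg\max_{q\in\mathcal P^i_s}\mathbb E_{s,\pi,q}X,\qquad G(i):=X(s,a,s'),\quad a\sim\pi(\cdot|s),\ s'\sim q^i(\cdot|a). \tag{4}$$

For a linear mixture with exact planning and $\lambda=0$, averaging $G$ over the occupancy measure of $(\pi,p_\xi)$ gives $\nabla_\xi J_\rho(\pi,p_\xi)/H$, up to a common shift of the coordinates. This is the unregularized form of the gradient used by Chen and Huang (2024). Algorithm 1 takes the state from the real trajectory instead.

**Algorithm 1** Online Robust Gradient Ascent

1. **Inputs:** a $(v,B)$-planner, $\lambda$, and a block length $L$.
2. **Initialize:** $\xi_0$ uniform and $\eta=\lambda/(16BL)$.
3. **For** blocks $k=0,1,\dots$:
   - Obtain $(\pi_k,g_k,h_k)$ from the planner at $\xi_k$, and define $X_k$ by (3).
   - **For** $t=kL,\dots,(k+1)L-1$: observe the real state $s_t$, compute $G_t$ by (4), and play $a_t\sim\pi_k(\cdot|s_t)$.
   - Set $\xi_{k+1}(i)\propto\xi_k(i)\exp\big(\eta\sum_{t=kL}^{(k+1)L-1}G_t(i)\big)$.

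### 3.2. Optimality Guarantee of Algorithm 1

The analysis rests on a Bellman inequality that also controls a second moment.

**Lemma 1.** *Let $\kappa:=\lambda/(16B)$. For the planner output at any $\xi$, we have $|X|\le4B$ and*
$$\mathbb E_{s,\pi,q}[X+\kappa X^2]\le(1+\lambda)g+\lambda/2\qquad\text{for all }s\text{ and }q\in\mathcal P_s(\xi).$$

**Technical Novelty:** Exponential weights pays for the second moment of $X$ under the *simulated* kernel at the *real* states. The law of total variance does not bound this quantity, because the two kernels differ. The curvature of $\varphi$ cancels it state by state, which gives the optimal power of $B$.

**Theorem 1.** *Under Assumption 1, run Algorithm 1 with $\lambda=\min\{2(B^2\ln d/H)^{1/3},1\}$ and $L=\lceil B/\lambda\rceil$. The resulting policy $\widehat\pi$ satisfies*
$$\max_{p\in\mathcal P}J_\rho(\widehat\pi,p)\le v+20\,(B^2H^2\ln d)^{1/3}.$$
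*More generally, fix $\xi^*\in\Delta^d$ and $\delta\ge0$. Let nature choose at each step, knowing the past, any local rule within distance $\delta$ of $\mathcal P_{s_t}(\xi^*)$ in the norm $\max_a\|\cdot\|_1$. Then the same bound holds with an additional term $2BH\delta$.*

**Proof Sketch of Theorem 1.** Within a block, the real costs telescope into the real values of $X_k$, up to $\mathcal O(B)$. The conditional mean of each such value is at most that of $\langle\xi^*,G_t\rangle$. Exponential weights lets us replace the unknown $\xi^*$ by $\xi_k$, and Lemma 1 applies because $\pi_k$ was planned for $\xi_k$. The losses have orders $\lambda H$, $BH/L$ and $BL\ln d/\lambda$, and the parameters balance them. □

**Corollary 1.** *Under Assumption 1, let $1\le B\le H$ and $\mathrm{sp}(V_\xi)\le B$ for all $\xi$. Then*
$$\Phi^*-F^*\le20(B^2H^2\ln d)^{1/3}.$$
*With exact planning, Algorithm 1 is $\epsilon H$-optimal whenever $H\ge8000B^2\epsilon^{-3}\ln d$.*

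This is Theorem 1 with $v=F^*\le\Phi^*$.

The theorem also covers any compact convex $\mathcal P$ in a linear space of dimension $d_p$. Take as pieces a $1/H$-net of $\mathcal P$ with at most $(3H)^{d_p}$ points. If $B$ bounds the spans of the optimal value functions, the gap is at most $20(B^2H^2d_p\ln 3H)^{1/3}+2B$.

**Computation:** Each step uses $d$ local linear maximizations and $d$ simulated transitions. Each block uses one planner call. The reduction itself makes no sweep over the states.

If the pieces are explicit polytopes, robust value iteration provides the planner and solves one linear program per state and iteration. Started from the constant $H$, it satisfies (2) at every iteration. After $n$ iterations its parameters exceed $(F^*,B)$ by at most $H\gamma^n$. The time per step is then polynomial in the input size and $H$, counting operations on the weights at unit cost.

Budgets remain tractable although $d$ is exponential. Use the same draw in (4) for all pieces that agree at the current state. The weight of a $k$-set $I$ of deviating states is then proportional to a product $\prod_{s\in I}w_s$. A slice depends only on the marginals of these weights, which are ratios of elementary symmetric polynomials.

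Short horizons can be handled by enumeration. This gives an approximation scheme for all discount factors.

**Corollary 2.** *For a linear mixture with $\mathrm{sp}(V_\xi)\le B$ for all $\xi$, and any $\gamma,\epsilon\in(0,1)$, an $\epsilon H$-optimal policy can be run with $(d|\mathcal S||\mathcal A|)^{\mathrm{poly}(B\ln d/\epsilon)}$ preprocessing time and polynomial time per step.*

**Comparison with Existing Works:** The regret bound of Chae et al. (2024) becomes useful at horizons of order $d^2B$. Every approach through regret needs a horizon of order at least $d$, since a $d$-armed bandit with one good arm is a linear mixture of $d$ kernels. Corollary 1 needs only order $B^2\ln d$. Robust optimality is thus exponentially cheaper in $d$ than learning.

### 3.3. Matching Lower Bound

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following hold whenever $B\ge C$ and $CB^2\ln d\le H\le\sqrt d$.*

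*(a) Some instance satisfies Assumption 1, has $\mathrm{sp}(V_\xi)\le B$ for all $\xi$, and has*
$$\Phi^*-F^*\ge c_0(B^2H^2\ln d)^{1/3}.$$

*(b) Some linear mixture of $d$ kernels has a $(v,B)$-planner and $\Phi^*\ge v+c_0(B^2H^2\ln d)^{1/3}$.*

*(c) Some linear mixture of $d$ kernels, with $\mathrm{poly}(H)$ states and actions, has $\mathrm{sp}(V_\xi)\le B$ for all $\xi$ and $\Phi^*-F^*\ge c_0B\sqrt{H\ln d}$.*

Part (a) shows that Corollary 1 is sharp. Part (b) shows that Theorem 1 is sharp even for linear mixtures. At $H=CB^2\ln d$, part (c) gives a gap of order $H$ on small linear mixtures.

**Proof Sketch of Theorem 2.** The agent must announce a guess of the parameter, and pays order $B$ to change it. The state stores the past observations, so the cost function can test the guess against the posterior mean under a fixed prior. An agent who knows the parameter announces it once and loses almost nothing afterwards. Any other agent pays, in expectation, the $\ell_1$ distance from its guess to the posterior mean.

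We choose a truncated Gaussian prior on a Kashin subspace. Its posterior mean moves like a random walk in $\ell_1$, and tracking that walk with switching costs produces the exponent $2/3$. Packing order $B\ln d$ independent copies into one simplex gives the remaining factors. □

## 4. Extension to Repeated Episodes

The span assumption lets the agent recover from a wrong plan. Restarts serve the same purpose. Suppose that an unknown $p^*\in\mathcal P$ can be run for $K$ episodes, each started from $\rho$. Let
$$\nu^{\pi,p}(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,p}(s_t=s).$$
One episode, stopped at a geometric time, gives a draw from this distribution.

**Algorithm 2** Episodic Robust Gradient Ascent

1. **Inputs:** a $(v,B)$-planner, $\lambda$ and $K$.
2. **Initialize:** $\xi_0$ uniform and $\eta=\lambda/(16B)$.
3. **For** $k=0,\dots,K-1$:
   - Obtain $(\pi_k,g_k,h_k)$ from the planner at $\xi_k$.
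   - Draw $s_k\sim\nu^{\pi_k,p^*}$ using one real episode, and compute $G_k$ by (4).
   - Set $\xi_{k+1}(i)\propto\xi_k(i)e^{\eta G_k(i)}$.
4. **Output:** $\widehat\pi$ chosen uniformly from $\pi_0,\dots,\pi_{K-1}$.

**Theorem 3** (Sample Complexity of Algorithm 2)**.** *Under Assumption 1, let $\lambda=\min\{3\sqrt{B\ln d/K},1\}$. For every $p^*\in\mathcal P$,*
$$\mathbb E J_\rho(\widehat\pi,p^*)\le v+10H\sqrt{B\ln d/K}.$$
*In particular, with exact planning and no span assumption, $K\ge100H^3\epsilon^{-2}\ln d$ episodes give $\mathbb EJ_\rho(\widehat\pi,p^*)\le F^*+\epsilon$.*

**Theorem 4.** *There are absolute constants $c_0,C>0$ with the following property. If $H\ge2$ and $CH\ln d\le K\le\sqrt d$, there is a linear mixture of $d$ known kernels on which every algorithm using $K$ episodes, of any length, outputs a policy $\widehat\pi$ with*
$$\sup_{p^*\in\mathcal P}\mathbb EJ_\rho(\widehat\pi,p^*)\ge F^*+c_0\sqrt{H^3\ln d/K}.$$

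These episodes come from the true environment, and the output is evaluated there. The bounds are therefore not directly comparable with the simulator sample complexity of Chen and Huang (2024).

## 5. Conclusion

Running nature's gradient ascent along the real trajectory reduces non-rectangular robust MDPs to rectangular ones. The loss is independent of the state space, depends only on the logarithm of the rectangular rank, and matches the worst-case duality gap.

The results have four limits. In a large state space, the cost of solving a slice is left to the planner. The lower bounds require $d$ to be at least quadratic in $H$ or $K$. They concern the distance to $F^*$, so they do not rule out efficient policies that come closer to $\Phi^*$. Finally, for linear mixtures whose optimal value functions have bounded span, we determine the threshold $H\asymp B^2\ln d$ but only place the exponent of $H$ in the gap between $1/2$ and $2/3$.

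# Appendix

## A. Properties of the Gradient Updates

On $[0,B]$ we have $1\le\varphi'\le1+\lambda$ and $0\le x\varphi'(x)\le\varphi(x)\le(1+\lambda)x\le2B$.

*Proof of Lemma 1.* Put $u=h(s)$ and $\Delta=h(s')-u$. Since $\varphi$ is quadratic,
$$X=c+\gamma\varphi'(u)\Delta-(1-\gamma)\varphi(u)-\frac{\gamma\lambda}{2B}\Delta^2 .$$
Using $c\le\varphi'(u)c$ and $\varphi(u)\ge u\varphi'(u)$, we get
$$X\le\varphi'(u)\,[c+\gamma h(s')-u]-\frac{\gamma\lambda}{2B}\Delta^2. \tag{5}$$
We can also write $X=[c-(1-\gamma)\varphi(u)]+\gamma[\varphi(h(s'))-\varphi(u)]$. The first bracket lies in $[-2,1]$ because $B\le H$. Hence $|X|\le2+2\gamma|\Delta|\le4B$, and
$$\kappa X^2\le\kappa(8+8\gamma\Delta^2)\le\frac\lambda2+\frac{\gamma\lambda}{2B}\Delta^2.$$
Add this to (5) and take expectations. The claim follows from (2) and $\varphi'(u)g\le(1+\lambda)g$. □

The next lemma covers both algorithms, with $L=1$ for Algorithm 2. Write $k(t)=\lfloor t/L\rfloor$, and let $\mathbb E_t$ denote expectation given $s_t$ and everything before it.

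**Lemma 2.** *Fix $\xi^*\in\Delta^d$. For every $q\in\mathcal P_{s_t}(\xi^*)$,*
$$\mathbb E_{s_t,\pi_{k(t)},q}X_{k(t)}\le\mathbb E_t\langle\xi^*,G_t\rangle. \tag{6}$$
*For every $n\ge1$,*
$$\mathbb E\sum_{t<n}\langle\xi^*,G_t\rangle\le\mathbb E\sum_{t<n}\Big[(1+\lambda)g_{k(t)}+\frac\lambda2\Big]+\frac{16BL\ln d}\lambda. \tag{7}$$

*Proof.* Write $q=\sum_i\xi^*(i)\tilde q^i$ with $\tilde q^i\in\mathcal P^i_{s_t}$. Then (6) follows from the maximality of each $q^i$ in (4).

For (7), let $Z_n=d^{-1}\sum_i\exp(\eta\sum_{t<n}G_t(i))$. Then $Z_0=1$ and
$$\ln Z_n\ge\eta\sum_{t<n}\langle\xi^*,G_t\rangle-\ln d.$$
Let $S$ be the sum of $G_t$ over the times $t<n$ in block $k$. We have $|\eta S(i)|\le1/4$, and $S(i)^2\le L\sum_tG_t(i)^2$ by Cauchy–Schwarz. Since $e^x\le1+x+x^2$ for $|x|\le1$ and $\eta L=\kappa$, the increase of $\ln Z$ over this block is
$$\ln\sum_i\xi_k(i)e^{\eta S(i)}\le\eta\sum_t\sum_i\xi_k(i)\big[G_t(i)+\kappa G_t(i)^2\big].$$
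Under $\mathbb E_t$, the inner sum has mean $\mathbb E_{s_t,\pi_k,\bar q}[X_k+\kappa X_k^2]$, where $\bar q=\sum_i\xi_k(i)q^i\in\mathcal P_{s_t}(\xi_k)$. Apply Lemma 1, sum over blocks and divide by $\eta$. □

The proof does not require the coordinates of $G_t$ to be independent.

## B. Supporting Lemmas for the Lower Bounds

We use three classical results.

- **Kashin (1977).** There is $c_K\in(0,1]$ such that, for every even $N$, some subspace $E\subset\mathbb R^N$ of dimension $N/2$ satisfies $\|f\|_1\ge c_K\sqrt N\|f\|$ for all $f\in E$.
- **Šidák (1967).** A centered Gaussian vector $f$ satisfies $\mathbb P(\|f\|_\infty\le t)\ge\prod_x\mathbb P(|f(x)|\le t)$.
- **Brascamp and Lieb (1976).** On a Euclidean space, a probability density proportional to $e^{-\|f\|^2/2}$ times a log-concave function has covariance at most the identity.

Let $E\subset\mathbb R^N$ be any subspace of dimension $N/2$. Let $\mu_E$ be the standard Gaussian on $E$ conditioned on $\|f\|_\infty\le1/2$. A *sample of $f$* is a pair $(x,b)$, where $x$ is uniform on $[N]$ and $b\in\{\pm1\}$ has conditional mean $f(x)$. For $f\sim\mu_E$, let $\bar f_j\in E$ be the posterior mean after $j$ independent samples. Put $\alpha=e^{-12}$.

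**Lemma 3.** *The martingale $\bar f_j$ satisfies $\bar f_0=0$ and $\|\bar f_{j+1}-\bar f_j\|\le2$. Moreover,*
$$\mathbb E\|f-\bar f_j\|^2\ge\alpha N-4j\quad(j\ge0),\qquad \mathbb E\|\bar f_j\|^2\ge\alpha N-N^2/j\quad(j\ge1).$$

*Proof.* Symmetry gives $\bar f_0=0$. Each likelihood factor $1+bf(x)$ is log-concave on the cube. By Brascamp–Lieb, the posterior covariance $\Sigma_j$ has operator norm at most one. Bayes' rule for the next sample $(x,b)$ gives
$$\bar f_{j+1}-\bar f_j=\frac{b\,\Sigma_je_x}{1+b\bar f_j(x)}.$$
The denominator is at least $1/2$, so the increment has norm at most 2.

We next show that $\mathbb E\|f\|^2\ge\alpha N$. Before conditioning, every coordinate has variance at most one, so it lies in $[-1/2,1/2]$ with probability at least $0.38>e^{-1}$. By Šidák's inequality the cube has probability at least $e^{-N}$. Markov's inequality for $\exp(-\|f\|^2/(2\alpha))$ gives, still before conditioning,
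$$\mathbb P(\|f\|^2\le2\alpha N)\le e^N(1+1/\alpha)^{-N/4}\le e^{-2N}.$$
Under $\mu_E$ this event therefore has probability at most $1/2$, so $\mathbb E\|f\|^2\ge\alpha N$.

Finally, $\mathbb E\|f\|^2=\mathbb E\|\bar f_j\|^2+\mathbb E\|f-\bar f_j\|^2$. The first term is at most $4j$ by orthogonality of the increments. The second is at most the mean squared error of the unbiased estimator $\frac Nj\sum_{l\le j}b_le_{x_l}$, which is at most $N^2/j$. Both claims follow. □

**Lemma 4** (Cost of tracking)**.** *Let $\ell$ be a sufficiently large even integer. Put $N=\ell^3$, $n_1=\lceil2N/\alpha\rceil$ and $n=n_1+\ell$, and let $E$ be a Kashin subspace. Define*
$$T:=\inf_{a_0,\dots,a_{n-1}\in\mathbb R^N}\Big[\sum_{j<n}\frac{\|\bar f_j-a_j\|_1}N+\#\{1\le j<n:a_j\ne a_{j-1}\}\Big].$$
*Then $\mathbb ET\ge c_1N^{2/3}$ for an absolute constant $c_1>0$.*

*Proof.* For $j<n_1$ put $Y_j=\|\bar f_{j+\ell}-\bar f_j\|/\sqrt\ell$. Kashin's inequality gives $\|\bar f_{j+\ell}-\bar f_j\|_1/N\ge c_KY_j/\ell$.

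Fix a sequence $(a_j)$. Let $\varepsilon_j=\|\bar f_j-a_j\|_1/N$, and let $\sigma_j$ count the switches at times in $(j,j+\ell]$. Either $\sigma_j\ge1$ or $a_j=a_{j+\ell}$. In both cases
$$\varepsilon_j+\varepsilon_{j+\ell}+\sigma_j/\ell\ge(c_K/\ell)\min\{1,Y_j\}.$$
Summing over $j$ counts each error at most twice and each switch at most $\ell$ times. Hence
$$2T\ge\frac{c_K}\ell\sum_{j<n_1}\min\{1,Y_j\}. \tag{8}$$

Each increment $\bar f_l-\bar f_{l-1}$ with $\ell\le l\le n_1$ belongs to $\ell$ of these windows. By orthogonality and Lemma 3, for large $\ell$,
$$\sum_{j<n_1}\mathbb EY_j^2\ge\mathbb E\|\bar f_{n_1}\|^2-4\ell\ge\alpha N/4.$$

For the fourth moment, let $D$ be centered with $\|D\|\le2$. Expanding the square gives $\mathbb E\|y+D\|^4\le\|y\|^4+40\|y\|^2+32$ for fixed $y$. Apply this $\ell$ times, using $\mathbb E\|\bar f_{j+l}-\bar f_j\|^2\le4l$. The result is $\mathbb EY_j^4\le80$.

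For $y\ge0$ and $z\ge1$ we have $y^2\le z\min\{1,y\}+y^4/z$. Take $z=1920/\alpha^2$. Since $n_1\le3N/\alpha$, we have $80n_1/z\le\alpha N/8$, and so
$$\sum_{j<n_1}\mathbb E\min\{1,Y_j\}\ge\frac{\alpha N}{8z}.$$
Substitute this into (8) and use $N/\ell=N^{2/3}$. □

**Queries.** The hard instances share one component. Index the base kernels by
$$i=(k',x,\beta)\in[m]\times[N]\times\{\pm1\}^R,\qquad R:=\lfloor\tfrac14\log_2d\rfloor.$$
If this gives fewer than $d$ kernels, repeat some of them.

To *query $(k,r)$* is to enter a waiting state of cost $1/2$. Under $p^i$, this state loops if $k'\ne k$. Otherwise it moves to a state that records the answer $(x,b)=(x,\beta_r)$.

Under $p_\xi$, each step uses a fresh index $i\sim\xi$. The duration of a query is therefore geometric and independent of its answer. The answer has the law of $(x,\beta_r)$ given $k'=k$. If that event has probability zero, the query never ends.

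The *$E$-prior* draws independent vectors $f^{k,r}\sim\mu_E$ and sets
$$\xi(k,x,\beta)=\frac1{mN}\prod_{r=1}^R\frac{1+\beta_rf^{k,r}(x)}2.$$
Under this prior, the answers to $(k,r)$ are independent samples of $f^{k,r}$. The durations are i.i.d. with mean $m$, and are independent of all the vectors and answers.

We call $c-1/2$ the *excess* of a step, so that $J_\rho-H/2$ is the expected discounted excess. For $H\ge2$ and a random time $\tau$, Jensen's and Bernoulli's inequalities give
$$\mathbb E\tau\le H/2\quad\Longrightarrow\quad\mathbb E\gamma^\tau\ge\gamma^{H/2}\ge1/2. \tag{9}$$

## C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* If $\mathcal P_s$ has two elements, the product contains two kernels that differ only at $s$. The differences obtained from distinct states have disjoint supports, so they are linearly independent. □

*Proof of Proposition 2.* The MDP repeats a cycle of three steps. At the initial state $o$, the agent picks $a\in\{1,2\}$. Each of the first two transitions emits a symbol, which equals $i$ under $p^i$. The state records $a$ and the symbols. The third transition returns to $o$, and costs 1 if both symbols differ from $a$. All other costs are zero.

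Let $\Gamma=\gamma^2/(1-\gamma^3)$. Then $V_\xi(o)=\Gamma\min\{\xi(1)^2,\xi(2)^2\}$, so $F^*=\Gamma/4$. All values lie in $[\gamma^2V_\xi(o),V_\xi(o)+1]$, an interval of length at most 2.

For a Markov policy, the expected costs of any one cycle under $p^1$ and $p^2$ sum to one. Its worst-case cost is therefore at least $\Gamma/2$. Finally, $\Gamma/4\ge\gamma^2H/12$. □

## D. Proof of Theorem 1

Every $p\in\mathcal P$ lies in a slice, so it suffices to prove the general statement. Put $\theta=(B^2\ln d/H)^{1/3}$. Since every policy costs at most $H$, we may assume $v\le H$ and $\theta\le1/2$. Thus $\lambda=2\theta$.

Let $X_t^{\rm real}=X_{k(t)}(s_t,a_t,s_{t+1})$, and let $c_t$ be the real cost. For fixed $(s,a)$, the function $X$ varies by at most $3B$ over $s'$. By (6),
$$\mathbb EX^{\rm real}_t\le\mathbb E\langle\xi^*,G_t\rangle+2B\delta.$$

Consider times $t_0\le t<t_1$ within block $k$, and put $W=\varphi\circ h_k$, which takes values in $[0,2B]$. Then
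$$\sum_tc_t=\sum_tX_t^{\rm real}+W(s_{t_0})-W(s_{t_1})+(1-\gamma)\sum_tW(s_{t+1}).$$
The first $n$ steps meet at most $n/L+1$ blocks. By (7) and $g_k\le v/H$, the quantity $C_n:=\mathbb E\sum_{t<n}c_t$ satisfies
$$C_n\le n\Big[\frac{(1+\lambda)v}H+\frac\lambda2+2B\delta+\frac{2B}H+\frac{2B}L\Big]+2B+\frac{16BL\ln d}\lambda.$$

The discounted cost equals $\sum_{n\ge1}(1-\gamma)\gamma^{n-1}C_n$. These weights sum to one and give $n$ the mean $H$. Since $B/\lambda\le L\le2B/\lambda$, the discounted cost is at most
$$v+\frac72\lambda H+\frac{32B^2\ln d}{\lambda^2}+4B+2BH\delta=v+15\theta H+4B+2BH\delta.$$
Finally $\theta H=(B^2H^2\ln d)^{1/3}\ge B(\ln2)^{1/3}$, so $4B\le5\theta H$. □

## E. Proof of Corollary 2

If $H\ge8000B^2\epsilon^{-3}\ln d$, use Corollary 1. The planner solves an ordinary MDP.

Otherwise, put $n=\lceil H\ln(2/\epsilon)\rceil$ and $M=\lceil n^2/\epsilon\rceil$. Let $J_n$ be the discounted cost of the first $n$ steps, so that $0\le J_\rho-J_n\le\epsilon H/2$. As in de Klerk et al. (2006), consider the grid $\Xi_M$ of weights whose entries are multiples of $1/M$. It has at most $d^M$ points.

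Given $\xi$, let $\widehat\xi\in\Xi_M$ be the empirical distribution of $M$ independent indices drawn from $\xi$. Each step under $p_{\widehat\xi}$ selects one of these $M$ positions uniformly. The first $n$ positions are distinct except with probability $n^2/(2M)\le\epsilon/2$. When they are distinct, the selected indices are i.i.d. with law $\xi$. Hence, for every $\pi$,
$$J_n(\pi,p_\xi)\le\max_{\xi'\in\Xi_M}J_n(\pi,p_{\xi'})+\epsilon H/2.$$
A minimizer of the maximum on the right is therefore $\epsilon H$-optimal. In sequence form (Koller et al., 1996), finding it is a linear program with $(|\mathcal S||\mathcal A|)^{\mathcal O(n)}$ variables and flow constraints, and at most $d^M$ further constraints. Both $n$ and $M$ are $\mathrm{poly}(B\ln d/\epsilon)$. □

## F. Proof of Theorem 2

### F.1. Parts (a) and (b)

**Parameters.** Let $m=\lfloor B/5\rfloor$. Choose the largest even $\ell$ for which the number $n$ in Lemma 4 satisfies $8m^2Rn\le H$. Take $N$ and $E$ from that lemma. For large $C$, the integer $\ell$ is large and $N\asymp H/(m^2R)$. The number of base kernels is $mN2^R\le Hd^{1/4}\le d$.

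**The linear mixture.** An action is a *guess* $a=(a^{k,r})_{k,r}$. It comes from a finite grid that approximates $[-1,1]^{mRN}$ to within $1/H$ in each coordinate. The state records the latest guess (initially arbitrary), all answers so far, and the position in the following schedule.

There is one phase for each $(k,r)\in[m]\times[R]$, in a fixed order. A phase has rounds $j=0,\dots,n-1$, and each round has three parts.

1. The agent announces a guess, in one step of cost $1/2$. If it differs from the stored guess, $m$ steps of cost 1 follow.
2. The MDP queries $(k,r)$ and obtains $(x,b)$.
3. There follow $m$ payment steps, each of cost
$$\frac12+\frac14\,\mathrm{sign}\big(\bar f_j(x)-a^{k,r}(x)\big)\,\big(b-a^{k,r}(x)\big)\in[0,1].$$

Here $\bar f_j$ is the $\mu_E$-posterior mean computed from the $j$ earlier answers in this phase. It is a fixed function of the state. Actions matter only at announcements. After the last phase, the MDP stays in a final state of cost $1/2$.

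**An informed policy.** Fix any $\xi\in\Delta^d$. Choose a guess with $|a^{k,r}(x)-\mathbb E_\xi[\beta_r\mid k,x]|\le1/H$ wherever the conditional mean is defined. Let $U_\xi$ be the value function, under $p_\xi$, of always announcing this guess.

From any state, the current round contributes an excess of at most $m$ in absolute value. There is at most one later switch, which contributes at most $m/2$. In each later round, given the past and the query duration, the expected excess of a payment step is at most $1/(4H)$ in absolute value. Hence
$$|U_\xi(s)-H/2|\le2m\qquad\text{for all }s. \tag{10}$$
Taking $h=U_\xi-\min U_\xi$ and $g=\min U_\xi/H$ gives an $(H/2+2m,B)$-planner.

**An arbitrary policy.** Draw $\xi$ from the $E$-prior and fix any $\pi\in\Pi$. The answers and durations can be generated in advance, independently of the policy's randomness.

Let $\tau$ be the sum, over all rounds, of $1+2m$ plus the query duration. The schedule ends by time $\tau$, and $\tau$ is independent of the answers. Also $\mathbb E\tau\le4m^2Rn\le H/2$.

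Consider round $j$ of phase $(k,r)$. Condition on the history through the announcement and on the duration of the query. Then $x$ is uniform and $\mathbb E[b\mid x]=\bar f_j(x)$. Each payment step therefore has conditional expected excess
$$\frac{\|\bar f_j-a^{k,r}\|_1}{4N}.$$
The times of these steps are determined by the conditioning. We may thus replace each payment excess by this nonnegative quantity without changing the expected discounted total. A switch adds excess $1/2$ for $m$ steps.

All terms are now nonnegative, and each carries a discount factor of at least $\gamma^\tau$. Let $T^{k,r}$ be the variable of Lemma 4 for phase $(k,r)$. It depends only on the answers. By independence, (9) and Lemma 4,
$$\mathbb EJ_\rho(\pi,p_\xi)-\frac H2\ge\frac m4\,\mathbb E\Big[\gamma^\tau\sum_{k,r}T^{k,r}\Big]\ge\frac{c_1}8m^2RN^{2/3}. \tag{11}$$
The right side has order $(B^2H^2\ln d)^{1/3}$, and it exceeds $10m$ for large $C$. It is a lower bound on $\Phi^*-H/2$. Together with the planner above, this proves (b).

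**Bounding the robust value functions.** For (a), add an absorbing state $\bot$. Every transition into $\bot$ costs $1/2$. Let $\mathcal P^i_s$ be the segment joining $p^i(\cdot|s,\cdot)$ to the rule that sends every action to $\bot$. The new ambiguity set contains every $p_\xi$, so (11) still bounds $\Phi^*-H/2$ from below.

Nature can move to $\bot$ at once, so $V_\xi\ge H/2$. For an upper bound, put $\widetilde U=U_\xi+3m$ away from $\bot$, and $\widetilde U(\bot)=H/2$. A transition to $\bot$ has $c+\gamma\widetilde U(s')=H/2$. By (10), every other transition has
$$c+\gamma\widetilde U(s')\ge\gamma(H/2+m)\ge H/2.$$
Diverting probability to $\bot$ thus never increases $\mathbb E[c+\gamma\widetilde U(s')]$. Under the informed policy, for $s\ne\bot$ and any rule in $\mathcal P_s(\xi)$,
$$\mathbb E[c+\gamma\widetilde U(s')]\le U_\xi(s)+3\gamma m\le\widetilde U(s).$$
At $\bot$, the left side equals $\widetilde U(\bot)$. Monotonicity of the robust Bellman operator gives $V_\xi\le\widetilde U\le H/2+5m$.

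Hence $\mathrm{sp}(V_\xi)\le5m\le B$, and $F^*\le H/2+5m$ by (1). Together with (11), this proves (a). □

### F.2. Part (c)

Use queries with $N=1$ and $m=\lfloor\sqrt{H/(8R)}\rfloor$. Put $B'=\lfloor B\rfloor$. For large $C$ we have $m\ge B'$ and $m2^R\le d$.

There is again one phase for each $(k,r)$. The agent announces a number $a$ from a $1/H$-net of $[-1,1]$. The MDP queries $(k,r)$ twice and obtains bits $b,b'$. It then charges
$$\frac12+\frac{(b-a)(b'-a)}8\in[3/8,1]$$
for $B'$ steps. All other steps cost $1/2$, including those after the last phase. Only the data of the current phase are stored, so there are $\mathrm{poly}(H)$ states.

Given the announcement, a payment step has expected excess $(\mathbb E_\xi[\beta_r\mid k]-a)^2/8$. This is nonnegative, and an informed agent makes it at most $1/(8H^2)$. Allowing for the phase in progress,
$$H/2-B'/8\le V_\xi(s)\le H/2+B'/2+1/8.$$
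So $\mathrm{sp}(V_\xi)\le B$ and $F^*\le H/2+B'$.

Now draw $\beta^1,\dots,\beta^m$ independently and uniformly from $\{\pm1\}^R$. Let $\xi$ be uniform on the indices $(k,1,\beta^k)$. In phase $(k,r)$, the bit $b=b'=\beta^k_r$ is independent of the announcement and of all durations. Each payment step thus has expected excess at least $1/8$.

The expected length of the schedule is $mR(1+2m+B')\le4m^2R\le H/2$. By (9), $\Phi^*\ge H/2+B'mR/16$. Since $mR\asymp\sqrt{H\ln d}$ is large, the claim follows. □

## G. Proof of Theorem 3

We may assume $v\le H$ and $\lambda=3\sqrt{B\ln d/K}\le1$, since otherwise the bound exceeds $H$. Choose $\xi^*$ with $p^*\in\mathcal P(\xi^*)$. Telescoping along a discounted trajectory gives
$$J_\rho(\pi_k,p^*)=\mathbb E_\rho\,\varphi(h_k)+H\,\mathbb E_{s\sim\nu^{\pi_k,p^*}}\,\mathbb E_{s,\pi_k,p^*(\cdot|s,\cdot)}X_k.$$
By (6) and $\varphi(x)\le(1+\lambda)x$,
$$\mathbb EJ_\rho(\pi_k,p^*)\le\mathbb E\big[(1+\lambda)\mathbb E_\rho h_k+H\langle\xi^*,G_k\rangle\big].$$
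Average over $k$, apply (7) with $L=1$, and use $Hg_k+\mathbb E_\rho h_k\le v$. This gives
$$\mathbb EJ_\rho(\widehat\pi,p^*)\le(1+\lambda)v+\frac{\lambda H}2+\frac{16BH\ln d}{\lambda K}\le v+\Big(\frac92+\frac{16}3\Big)H\sqrt{\frac{B\ln d}K}.$$
The constant is less than 10. Exact planning is always an $(F^*,H)$-planner, which gives the last statement. □

## H. Proof of Theorem 4

**The instance.** Let $m=\lfloor H\rfloor$, and let $N$ be the least power of two with $N\ge16K/(\alpha mR)$. For large $C$,
$$2\le N\le\frac{32K}{\alpha mR},\qquad mN2^R\le\frac{32}\alpha d^{3/4}\le d.$$
Let $M$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and has eigenvalues $\pm\sqrt N$, each with multiplicity $N/2$. Let $E$ be its positive eigenspace.

The initial state is a uniform pair $(k,r)$. The agent chooses $(a,w)$, where $w\in\{0,1\}^N$ and $a$ lies in a finite subset of $[-1,1]^N$. This subset approximates every point of the cube to squared distance at most $\alpha N/72$. The MDP queries $(k,r)$ twice and obtains $(x,b)$ and $(x',b')$. It is then absorbed in a state of cost $1/2+Z/24$ per step, where
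$$Z=bb'M_{xx'}-\frac{2b\,a(x)}{\sqrt N}+\frac{\|a\|^2}{N^{3/2}}-8\Big(w(x)-\frac1N\sum_{y\in[N]}w(y)\Big).$$
Since $|Z|\le12$, this cost lies in $[0,1]$. All earlier steps cost $1/2$. Given $\xi$, $(k,r)$ and the action, the absorption time $\tau$ is independent of $Z$. The expected discounted excess is therefore $\frac H{24}\mathbb E[\gamma^\tau]\,\mathbb EZ$.

**The dual value.** Fix $\xi$ and $(k,r)$. If the query never ends, the excess is zero. Otherwise let $\omega$ be the law of $x$ given $k$. Let $f(x)=\mathbb E_\xi[\beta_r\mid k,x]$, set to zero where undefined, and let $y(x)=\omega(x)f(x)$. With $\mathbf u$ the uniform distribution on $[N]$,
$$\mathbb EZ=y^\top My-\frac{2\langle y,a\rangle}{\sqrt N}+\frac{\|a\|^2}{N^{3/2}}-8\langle\omega-\mathbf u,w\rangle. \tag{12}$$

Let $\Delta=\|\omega-\mathbf u\|_1$. The vectors $y$ and $f/N$ have $\ell_1$ norm at most one, and $\|y-f/N\|_1\le\Delta$. Replacing $y$ by $f/N$ thus changes each of the first two terms of (12) by at most $2\Delta$. If $w$ is the indicator of $\{x:\omega(x)>1/N\}$, the last term equals $-4\Delta$. Since $f^\top Mf\le\sqrt N\|f\|^2$, this choice gives $\mathbb EZ\le\|f-a\|^2/N^{3/2}$. Taking $a$ nearest to $f$, we obtain
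$$F^*\le\frac H2+\frac H{24}\cdot\frac\alpha{72\sqrt N}. \tag{13}$$

**An arbitrary algorithm.** Draw $\xi$ from the $E$-prior. Now $\omega=\mathbf u$ and $f^{k,r}\in E$. For every action, (12) becomes
$$\mathbb EZ=\|f^{k,r}-a\|^2/N^{3/2}.$$
A query duration $D$ has $\mathbb E\gamma^D=\gamma/(m(1-\gamma)+\gamma)\ge1/3$. Hence $\mathbb E\gamma^\tau\ge\gamma/9\ge1/18$.

The only information about $f^{k,r}$ consists of two samples from each episode that starts at $(k,r)$. We may give the algorithm both samples even if it ends an episode early. Their total number is independent of $f^{k,r}$ and has mean $2K/(mR)$. The posterior mean minimizes squared error. Conditioning on the number of samples and applying Lemma 3, the action of $\widehat\pi$ at $(k,r)$ satisfies
$$\mathbb E\|f^{k,r}-a\|^2\ge\alpha N-\frac{8K}{mR}\ge\frac{\alpha N}2.$$
Therefore
$$\mathbb EJ_\rho(\widehat\pi,p_\xi)\ge\frac H2+\frac H{24}\cdot\frac\alpha{36\sqrt N}.$$
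By (13), this exceeds $F^*$ by at least $\alpha H/(1728\sqrt N)$. Since $N\asymp K/(H\ln d)$, the theorem follows. □
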